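\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage{times}
\usepackage{enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Ar}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\inte}{int}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\subjclass}[1]{\bigskip\noindent\emph{2020 Mathematics Subject Classification:}\enspace#1}
\numberwithin{equation}{section}

\begin{document}

\title{Necessary and sufficient conditions for second order\\ attainability at a point of the target}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a $C^1$ nonlinear control system with compact control set, and a target which, near a point $\bar x$, is the preimage of a closed convex cone under a $C^2$ map. We make a transversality assumption on the cone of first order multipliers, which is automatic for a smooth domain wherever the Petrov condition fails. We prove that the minimum time function satisfies $T(x)\leq C|x-\bar x|^{1/2}$ if and only if a degenerate elliptic inequality holds at $\bar x$ (two inequalities, if the multipliers form a line). The same operator gives the exact constant along transversal rays. If the defining map is a submersion, the assumption means that the cone of multipliers is nonzero and is either pointed or a line. For every other nonzero cone we show that second order data cannot decide the question in general. For a smooth domain and an affine system with controls in a ball, we reduce the inequality to an eigenvalue test on a one parameter family of symmetric matrices, with no restriction on the drift. Finally, for smooth domains, the estimate can always be achieved with one switch in the plane, while no fixed number of switches is enough in dimension three or more. This disproves a conjecture of Soravia.
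\end{abstract}

\subjclass{Primary 93B05; Secondary 49L20, 35F21, 35J70.}

\section{Introduction}

We consider the control system
\begin{equation}\label{eqsys}
\dot x_t=f(x_t,a_t),\qquad x_0=x\in\R^n,
\end{equation}
where $A\subset\R^m$ is compact, $f:\R^n\times A\to\R^n$ and its spatial jacobian $Df$ are continuous, and controls are measurable functions with values in $A$. Given a closed target $\mathcal T$, let $T(x)\in[0,+\infty]$ be the infimum of the times at which trajectories starting at $x$ meet $\mathcal T$. The target is small time locally attainable (STLA) at $\bar x\in\mathcal T$ if $T(x)\to0$ as $x\to\bar x$. Our subject is the second order form of this property, namely the estimate
\begin{equation}\label{eqsecond}
T(x)\leq C|x-\bar x|^{1/2}\quad\mbox{for all $x$ in a neighborhood of }\bar x.
\end{equation}

Suppose first that $\mathcal T$ is a \emph{smooth domain} at $\bar x$. By this we mean that locally $\mathcal T=\{u\leq u(\bar x)\}$, with $u\in C^2$ and $\nabla u(\bar x)\neq0$. If the Petrov condition holds, that is $\nabla u\cdot f(\bar x,a)<0$ for some $a$, then $T$ grows at most linearly. If it fails, second derivatives come into play. The main theorem of Soravia \cite[Theorem 3.1]{so20} gives (\ref{eqsecond}) when $f\in C^2$, $u\in C^3$, all the vectors $f(\bar x,a)$ are tangent to $\partial\mathcal T$, and two available fields $f_1,f_2$, with sum $g$, satisfy
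\begin{equation}\label{eqsor}
-\Tr(D^2u\;g\otimes g)-(Dg\,g+[f_1,f_2])\cdot\nabla u>0\quad\mbox{at }\bar x.
\end{equation}
(We write the trace term as in \cite[Remark 2.8]{so23}, which is the form given by the expansion in \cite[Proposition 2.4]{so20}.) In \cite{so20} this condition is shown to be necessary for symmetric systems, and for affine systems under a sign condition on the drift. It is conjectured there that a smooth STLA target can always be reached with at most one switch.

The aim of this paper is to find the exact condition for general systems. Let $A_0$ be the set of the values $a\in A$ for which $f(\bar x,a)$ is tangent to $\partial\mathcal T$, and define
\begin{equation}\label{eqoper}
\F[u](\bar x)=\frac12\sup\Big\{-\Tr(D^2u\;g\otimes g)-\Big(Dg\,g+\sum_{i<j}[f_i,f_j]\Big)\cdot\nabla u\Big\}(\bar x).
\end{equation}
Here $f_i=t_if(\cdot,a_i)$, $g=f_1+\dots+f_N$, and the supremum is over all $N\geq1$, $a_i\in A_0$ and $t_i>0$ with $\sum t_i=1$. When the Petrov condition fails, we prove that (\ref{eqsecond}) holds if and only if $\F[u](\bar x)>0$. In that case
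$$T(\bar x+\eps h)\sim\Big(\frac{\eps\,\nabla u(\bar x)\cdot h}{\F[u](\bar x)}\Big)^{1/2}\quad\mbox{as }\eps\to0+,\qquad\mbox{whenever }\nabla u(\bar x)\cdot h>0.$$
Moreover the weak inequality $\F[u](\bar x)\geq0$ is necessary for STLA at any rate.

This is the scalar case of our main result, Theorem \ref{thmmain}, which allows corners and higher codimension. Throughout the paper we suppose that, near $\bar x$,
\begin{equation}\label{eqtarget}
\mathcal T=\{x:U(x)\in K\},\qquad U\in C^2(\R^n;\R^k),\quad U(\bar x)=0,
\end{equation}
where $K\subset\R^k$ is a closed convex cone. The outward normal is then replaced by a cone $\Lambda$ of multipliers, and the supremum in (\ref{eqoper}) by a sup-min. The theorem needs a direction transversal to $\Lambda$. When $DU(\bar x)$ is onto, there are exactly three possibilities. If $\Lambda=\{0\}$, a first order estimate holds. If $\Lambda$ is nonzero and pointed, or is a line, Theorem \ref{thmmain} characterises (\ref{eqsecond}). For every remaining cone, Proposition \ref{propsharp} gives two problems with the same second order data, of which one satisfies (\ref{eqsecond}) and the other is not STLA.

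The number $N$ in (\ref{eqoper}) cannot be bounded in advance. We show that two fields decide positivity when $n=2$, while for $n\geq3$ no fixed number does, even for an affine system with controls in a disc. Thus the one switch conjecture is false. Nevertheless, for affine systems with controls in a ball the supremum can be computed. If all the fields are tangent to a smooth domain at $\bar x$, then (\ref{eqsecond}) holds if and only if
$$\sup_{0<\tau<\tau_*}\lambda_{\min}\big(G-\Omega\coth(\tau J\Omega)\big)<0.$$
Here $G$ and $\Omega$ are the symmetric and skew symmetric parts of the matrix of second order hamiltonians, $J={\rm diag}(1,-1,\dots,-1)$, and $\tau_*$ is the first positive pole of the matrix function. Nothing is required of the drift beyond tangency, and the cases that are not fully tangent are elementary.

First order conditions go back to Petrov \cite{pe}, and Bardi and Falcone \cite{bf} proved their necessity for Lipschitz continuity. For a point target, necessary and sufficient second order conditions are due to Liverovskii \cite{li}. Sufficient conditions for larger targets and systems with drift were obtained by Krastanov and Quincampoix \cite{kq} and by Marigonda and Rigo \cite{mr}. Bardi, Feleqi and Soravia \cite{bfs} found a second order necessary condition, which is also sufficient for symmetric systems. Besides \cite{so20}, the closest work is Soravia \cite{so23}. It gives sufficient conditions of every order for manifolds with boundary, by means of expansions along trajectories with finitely many switches and of a fixed point argument, and we use both tools. In particular, for a smooth domain the sufficiency of $\F[u](\bar x)>0$ is essentially contained in \cite{so23}. What Theorem \ref{thmmain} adds is the converse for general systems, the exact constant, and the criterion for the targets (\ref{eqtarget}). Its formulation through multipliers and critical directions is modelled on second order conditions in optimization, see \cite{bs}. That controllability of a point may need unboundedly many switches was discovered by Kawski \cite{ka}. The origins of the tools used for affine systems are described in Remark \ref{remcredit}.

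We write $B_r(x)$ for the closed ball and $[f,g]=Dg\,f-Df\,g$ for the Lie bracket. A cone is pointed if it contains no line. We use the conventions $\sup\emptyset=-\infty$ and $1/\infty=0$. Statements of \cite{so20,so23} are numbered as in their arXiv versions.

Section 2 contains the expansions and a fixed point lemma. In Section 3 we prove the main theorem and show that its assumption is sharp. Section 4 deals with affine systems and Section 5 with the number of switches. Section 6 contains two examples.

\section{Preliminaries}

For a vector field $g$ let $H_gU=DU\,g$. For $a\in A$ we put
$$v(a)=H_{f(\cdot,a)}U(\bar x)\in\R^k,\qquad P(a)=D\big(H_{f(\cdot,a)}U\big)(\bar x)\in\R^{k\times n}.$$
To a control $a:[0,1]\to A$ we associate the two vectors
$$V(a)=\int_0^1v(a_s)\,ds,\qquad Z(a)=\int_0^1\!\!\int_0^sP(a_s)f(\bar x,a_r)\,dr\,ds.$$
Suppose that $a$ takes the values $a_1,\dots,a_N$ on consecutive intervals of lengths $t_1,\dots,t_N$. With $f_i=t_if(\cdot,a_i)$ and $g=\sum f_i$ we have, at $\bar x$,
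\begin{equation}\label{eqz}
2Z(a)=\sum_iH_{f_i}H_{f_i}U+2\sum_{i<j}H_{f_i}H_{f_j}U
=D^2U(g,g)+DU\Big(Dg\,g+\sum_{i<j}[f_i,f_j]\Big).
\end{equation}
To \emph{use $a$ for a time $t$} means to apply the control $s\mapsto a_{s/t}$ on $[0,t]$.

\begin{lem}\label{lemexp}
If we start at $x$ and use $a$ for a time $t$, then, as $(x,t)\to(\bar x,0)$ and uniformly in $a$,
$$U(x_t)=U(x)+tV(a)+t^2Z(a)+O(t|x-\bar x|)+o(t^2).$$
\end{lem}
\begin{proof}
For $s\in[0,1]$ we have $x_{ts}-\bar x=O(|x-\bar x|+t)$, and hence
$$x_{ts}-\bar x=t\int_0^sf(\bar x,a_r)\,dr+O(|x-\bar x|+t^2).$$
Since $A$ is compact, $DU(y)f(y,b)=v(b)+P(b)(y-\bar x)+o(|y-\bar x|)$ uniformly in $b\in A$. We substitute both relations in $U(x_t)-U(x)=t\int_0^1DU(x_{ts})f(x_{ts},a_s)\,ds$.
\end{proof}

The next lemma removes any need for convexity of the system. Note that the first order term is matched exactly.

\begin{lem}\label{lemclos}
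Let $a^j$ be measurable controls with $V(a^j)\to V_*$ and $Z(a^j)\to Z_*$. For every $\delta>0$ there is a piecewise constant control $a$ with $V(a)=V_*$ and $|Z(a)-Z_*|\leq\delta$.
\end{lem}
\begin{proof}
Let $c(b)=(f(\bar x,b),P(b))$ for $b\in A$. The convex hull of $c(A)$ is compact. Divide $[0,1]$ into $N$ equal intervals and, for a control $a$, let $(\xi_i,P_i)$ be the mean of $c(a_s)$ on the $i$-th one. Then
$$V(a)=\frac1N\sum_iDU(\bar x)\xi_i,\qquad\Big|Z(a)-\frac1{N^2}\sum_{l<i}P_i\xi_l\Big|\leq\frac CN,$$
with $C$ independent of $a$ and $N$, because the diagonal squares have total area $1/N$. Fix $N\geq2C/\delta$. Along a subsequence the $N$ means relative to $a^j$ converge. Each limit is a finite convex combination of points of $c(A)$, so it is the mean of a piecewise constant control on the corresponding interval. These $N$ controls together form $a$.
\end{proof}

\subsection{Multipliers and critical controls}

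We define the cone of \emph{multipliers} and, for $h\in\R^n$, its sections by
$$\Lambda=\{\lambda\in\R^k:\ \lambda\cdot y\leq0\ \ \forall y\in K,\quad\lambda\cdot v(a)\geq0\ \ \forall a\in A\},\qquad
\Lambda_h=\{\lambda\in\Lambda:\lambda\cdot DU(\bar x)h=1\}.$$
We say that $h$ is \emph{transversal} if $\Lambda_h$ is nonempty and compact. A piecewise constant control $a:[0,1]\to A$ is \emph{critical} if $V(a)\in K$. For a transversal direction we set
\begin{equation}\label{eqF}
\F(h)=\sup_{a\ {\rm critical}}\ \min_{\lambda\in\Lambda_h}\{-\lambda\cdot Z(a)\}\in[-\infty,+\infty).
\end{equation}
By (\ref{eqz}), this is a sup-min of linear degenerate elliptic operators applied to the functions $\lambda\cdot U$. Finally, $\Gamma$ denotes the convex cone of all finite sums $\sum s_lv(b_l)-y$, with $s_l\geq0$, $b_l\in A$ and $y\in K$.

\begin{lem}\label{lemcone}
If $h$ is transversal, then exactly one of the following cases occurs.
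\begin{enumerate}
\item[(P)] $\Lambda$ is pointed, and every $\gamma$ with $\min_{\lambda\in\Lambda_h}\lambda\cdot\gamma>0$ belongs to $\inte\Gamma$.
\item[(L)] $\Lambda=\R\lambda$ is a line, $\Lambda_{\pm h}=\{\pm\lambda\}$ and $\Gamma=\lambda^\perp$.
\end{enumerate}
Conversely, let $\Lambda\neq\{0\}$. A transversal direction exists if the range of $DU(\bar x)$ meets $\inte K$. It also exists if $DU(\bar x)$ is onto and $\Lambda$ is pointed or a line.
\end{lem}
\begin{proof}
Let $z=DU(\bar x)h$. Since $\Lambda_h$ is nonempty and bounded, $\Lambda\cap z^\perp=\{0\}$. By the bipolar theorem, $\overline\Gamma=\{\gamma:\lambda\cdot\gamma\geq0\ \forall\lambda\in\Lambda\}$. Recall also that a convex set and its closure have the same relative interior.

If $\lambda\cdot z>0$ for all $\lambda\in\Lambda\setminus\{0\}$, then $\Lambda$ is pointed and is generated by $\Lambda_h$. The vectors $\gamma$ in (P) form an open subset of $\overline\Gamma$, hence of $\Gamma$. Otherwise $\Lambda_{-h}\neq\emptyset$. For all $\lambda\in\Lambda_h$ and $\lambda'\in\Lambda_{-h}$ we have $\lambda+\lambda'\in\Lambda\cap z^\perp$, so $\lambda'=-\lambda$, and (L) follows.

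For the converse, $h$ is transversal as soon as $\lambda\cdot z>0$ on $\Lambda\setminus\{0\}$. This holds for every $z\in-\inte K$, and it holds for some $z$ whenever $\Lambda$ is pointed. If $\Lambda$ is a line, any $z$ which is not orthogonal to it will do.
\end{proof}

To reach the target we first use a critical control for a time of order $\sqrt\eps$, and then correct the position in a time of order $\eps$.

\begin{lem}\label{lemfix}
Let $z_0\in\R^k$, $r>0$ and $D=B_{2r}(z_0)$. Let $a^+,a^-$ be critical controls and let $\theta_\pm:D\to[0,\infty)$ be continuous, with $\theta_+\theta_-\equiv0$. (If $\theta_+$ or $\theta_-$ vanishes identically, the corresponding control is not needed.) Suppose that the points
$$\gamma(q)=-q-\theta_+(q)Z(a^+)-\theta_-(q)Z(a^-),\qquad q\in D,$$
all lie in one simplex contained in $\Gamma$. Then for every $L>0$ there are $C,\eps_0>0$ such that
$$T(x)\leq\big(\eps\max_D(\theta_++\theta_-)\big)^{1/2}+C\eps$$
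whenever $0<\eps<\eps_0$, $|x-\bar x|\leq L\eps$ and $|U(x)-\eps z_0|\leq r\eps$. This bound is achieved by piecewise constant controls whose number of switches is bounded independently of $x$ and $\eps$.
\end{lem}
\begin{proof}
We write each vertex of the simplex as an element of $\Gamma$ and use barycentric coordinates. This gives $b_1,\dots,b_p\in A$ and continuous functions $s_l:D\to[0,\infty)$, $y:D\to K$ such that
$$\gamma(q)=\sum_{l=1}^ps_l(q)v(b_l)-y(q).$$
Starting at $x$, we use $a^+$ and $a^-$ for the times $t_\pm=(\eps\theta_\pm(q))^{1/2}$, at most one of which is positive. Then we use the constant controls $b_1,\dots,b_p$ for the times $\eps s_1(q),\dots,\eps s_p(q)$. The end point $X(q)$ is given by a fixed finite composition of flows, so it is continuous in $q$.

Lemma \ref{lemexp} applies to the first part of this trajectory. The second part lasts $O(\eps)$ and stays within $O(\sqrt\eps)$ of $\bar x$, so it changes $U$ by $\eps\sum s_l(q)v(b_l)+o(\eps)$. Therefore
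$$U(X(q))=\big[t_+V(a^+)+t_-V(a^-)+\eps y(q)\big]+U(x)-\eps q+\eps R(q),$$
where $R$ is continuous on $D$ and $\max_D|R|\to0$ as $\eps\to0$, uniformly in $x$. The term in brackets belongs to $K$. For small $\eps$ the map $q\mapsto U(x)/\eps+R(q)$ sends $D$ into itself, and by Brouwer's theorem it has a fixed point $q$. For this $q$ we get $U(X(q))\in K$.
\end{proof}

If $\Lambda=\{0\}$, then $\Gamma=\R^k$, and the lemma with $z_0=0$ and $\theta_\pm\equiv0$ gives the first order estimate $T(x)\leq C|x-\bar x|$. So only the case $\Lambda\neq\{0\}$ is of interest here.

\section{Necessary and sufficient conditions for second order controllability}

We can now prove the main result.

\begin{thm}\label{thmmain}
Let $f$ and $Df$ be continuous, let $A$ be compact and let the target be as in (\ref{eqtarget}). Suppose that $h\in\R^n$ is transversal.
\begin{enumerate}[(i)]
\item If $\Lambda$ is pointed, then (\ref{eqsecond}) holds if and only if $\F(h)>0$. If $\Lambda$ is a line, then (\ref{eqsecond}) holds if and only if $\F(h)>0$ and $\F(-h)>0$. When the estimate holds, it is achieved, for a suitable $C$, by piecewise constant controls whose number of switches is bounded independently of $x$.
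\item In all cases
$$\lim_{\eps\to0+}\frac{\eps}{T(\bar x+\eps h)^2}=\max\{\F(h),0\}.$$
\item If $\F(h)<0$, then $\liminf_{\eps\to0+}T(\bar x+\eps h)>0$. In particular the target is not STLA at $\bar x$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $z=DU(\bar x)h$. For $\lambda\in\Lambda_h$ we have $\lambda\cdot U(\bar x+\eps h)=\eps+o(\eps)$. Hence $\bar x+\eps h\notin\mathcal T$ and $T(\bar x+\eps h)>0$ for small $\eps>0$.

1. Suppose that $\eps_j\to0+$, $t_j\to0+$, and that we reach the target from $\bar x+\eps_jh$ by using a measurable control $a^j$ for the time $t_j$. We claim that
\begin{equation}\label{eqclaim}
\rho:=\limsup_{j\to\infty}\eps_j/t_j^2\leq\F(h).
\end{equation}
By Lemma \ref{lemexp},
\begin{equation}\label{eqincl}
\eps_j(z+o(1))+t_jV(a^j)+t_j^2(Z(a^j)+o(1))\in K.
\end{equation}
We multiply by $\lambda\in\Lambda_h$. Since $\lambda\cdot V(a^j)\geq0$, we obtain
$$\eps_j(1+o(1))\leq t_j^2\,(-\lambda\cdot Z(a^j)+o(1)).$$
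In particular $\rho$ is finite. We pass to a subsequence along which $\eps_j/t_j^2\to\rho$, $V(a^j)\to V_*$ and $Z(a^j)\to Z_*$. Then $\rho\leq-\lambda\cdot Z_*$ for every $\lambda\in\Lambda_h$. Dividing (\ref{eqincl}) by $t_j$ and using $\eps_j/t_j\to0$, we also find $V_*\in K$. By Lemma \ref{lemclos} there are critical controls $a$ with $Z(a)$ arbitrarily close to $Z_*$. As $\Lambda_h$ is bounded, (\ref{eqclaim}) follows.

Since $\rho\geq0$, the claim proves (iii). It also proves that the upper limit in (ii) is at most $\max\{\F(h),0\}$. Indeed, if this upper limit is positive, then $T(\bar x+\eps_jh)\to0$ along a sequence that realises it, and we can choose arrival times with $t_j/T(\bar x+\eps_jh)\to1$. The necessity of the conditions in (i) follows, applying this bound to $h$ and, in case (L), also to $-h$.

2. To complete (ii) we may assume $\F(h)>0$. Let $0<\rho<\F(h)$, and choose a critical control $a^+$ such that $-\lambda\cdot Z(a^+)>\rho$ for all $\lambda\in\Lambda_h$. We apply Lemma \ref{lemfix} with $z_0=z$ and $\theta_-\equiv0$.

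In case (P) we take $\theta_+\equiv1/\rho$. Then $\lambda\cdot\gamma(z)=-1-\lambda\cdot Z(a^+)/\rho>0$ on $\Lambda_h$, so $\gamma(z)\in\inte\Gamma$. For small $r$ the set $\gamma(D)$ therefore lies in a simplex contained in $\Gamma$.

In case (L) we take $\theta_+(q)=\lambda\cdot q/|\lambda\cdot Z(a^+)|$. For small $r$ we have $0<\theta_+\leq1/\rho$ on $D$. The set $\gamma(D)$ is a bounded subset of $\lambda^\perp=\Gamma$, so it again lies in a simplex contained in $\Gamma$.

In both cases $T(\bar x+\eps h)\leq(\eps/\rho)^{1/2}+C\eps$ for small $\eps$. Letting $\rho\to\F(h)$ we get (ii).

3. It remains to prove sufficiency in (i). We keep $a^+$ from step 2 and apply Lemma \ref{lemfix} with $z_0=0$. In case (P) we take $\theta_+\equiv1$, $\theta_-\equiv0$ and $r$ small. This is allowed because $\gamma(0)=-Z(a^+)\in\inte\Gamma$. In case (L), the condition $\F(-h)>0$ provides a critical control $a^-$ with $\lambda\cdot Z(a^-)>0$. We take $r=1$ and
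$$\theta_\pm(q)=\frac{\max\{\pm\lambda\cdot q,0\}}{|\lambda\cdot Z(a^\pm)|},$$
so that $\gamma(D)$ is a bounded subset of $\lambda^\perp=\Gamma$. Let $\ell>0$ be a local Lipschitz constant of $U$. For $x\neq\bar x$ close to $\bar x$, the lemma applies with $\eps=\ell|x-\bar x|/r$ and $L=r/\ell$. It gives (\ref{eqsecond}) and the bound on the switches.
\end{proof}

For smooth domains we obtain the following statement. It contains \cite[Theorem 3.1]{so20}, which corresponds to $A_0=A$ and to the choice $N=2$, $t_1=t_2$ in (\ref{eqoper}).

\begin{cor}\label{corsmooth}
Let $\mathcal T$ be a smooth domain at $\bar x$, and suppose that $\nabla u\cdot f(\bar x,a)\geq0$ for all $a\in A$. Then (\ref{eqsecond}) holds if and only if $\F[u](\bar x)>0$. If the target is STLA at $\bar x$, then $\F[u](\bar x)\geq0$. Moreover, whenever $\nabla u(\bar x)\cdot h=1$,
$$\lim_{\eps\to0+}\eps/T(\bar x+\eps h)^2=\max\{\F[u](\bar x),0\}.$$
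\end{cor}
\begin{proof}
Take $U=u-u(\bar x)$ and $K=(-\infty,0]$. Then $\Lambda=[0,\infty)$ and $\Lambda_h=\{1\}$. The critical controls are the piecewise constant ones with values in $A_0$. By (\ref{eqz}), $\F(h)=\F[u](\bar x)$.
\end{proof}

\subsection{The other cones of multipliers}

Let $DU(\bar x)$ be onto. By Lemma \ref{lemcone}, the nonzero cones left out by Theorem \ref{thmmain} are those that strictly contain a line. For none of them can there be a criterion in terms of second order data that is valid for all systems and targets.

\begin{prop}\label{propsharp}
Let $\Lambda\subset\R^k$ be a closed convex cone that strictly contains a line. There are a system with constant vector fields, a closed convex cone $K$, and polynomial maps $U_+,U_-$ with $U_\pm(0)=0$, $DU_\pm(0)$ onto and $U_+-U_-=O(|x|^3)$, with the following properties. Both targets $\mathcal T_\pm=\{U_\pm\in K\}$ have $\Lambda$ as their cone of multipliers at $\bar x=0$. The target $\mathcal T_-$ satisfies (\ref{eqsecond}), while $\mathcal T_+$ is not STLA at $0$.
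\end{prop}
\begin{proof}
After a rotation, $\Lambda=\R^d\times\Lambda'$, where $d\geq1$, $\Lambda'\subset\R^{k-d}$ is pointed, and $\Lambda'\neq\{0\}$ if $d=1$. Let $K$ be the polar cone of $\Lambda$. Then $K=\{0\}\times K'$, and $K'$ has an interior point $e$ in $\R^{k-d}$. (If $d=k$ the primed components are absent.) The state is $x=(p,q,y_2,\dots,y_d,z)$, with $z=(z_1,\dots,z_d,z')\in\R^k$, and the system is
$$\dot p\in[-1,1],\qquad\dot q\in[0,1],\qquad\dot y_j\in[-1,1],\qquad\dot z=0.$$
We set
$$U_\pm(x)=z+\big(p(q\pm p^2),\ y_2^2-p^2,\ \dots,\ y_d^2-p^2,\ p^2e\big).$$
Here $v\equiv0$, so the cone of multipliers is the polar of $K$, which is $\Lambda$.

Fix $R\geq1$ with $B_1(R^2e)\subset K'$, and start at a point of small norm $\eps>0$. Choose $p$ with $|p|=R\sqrt\eps$ and $z_1/p\leq0$, and put $q=p^2-z_1/p$ and $y_j=(p^2-z_j)^{1/2}$. With $z$ unchanged, this point belongs to $\mathcal T_-$. Its coordinates are $O(\sqrt\eps)$, and $q\geq\eps$ is not smaller than the initial value of $q$. So we reach it in time $O(\sqrt\eps)$.

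For $\mathcal T_+$ we start with $p=q=y_j=z_1=0$, and we take $z_2>0$ if $d\geq2$, or $z'\notin K'$ if $d=1$. Such points exist arbitrarily close to $0$. Along every trajectory $q\geq0$, so the first component of $U_+$ vanishes only when $p=0$. But when $p=0$, either the second component is positive (if $d\geq2$) or the last block equals $z'\notin K'$ (if $d=1$). Hence the target is never reached.
\end{proof}

\section{Nonlinear affine systems}

In this section $f(x,a)=\sigma_0(x)+\sum_{i=1}^ma_i\sigma_i(x)$, with $\sigma_i\in C^1$ and $A=B_1(0)\subset\R^m$. We write $\tilde\sigma=(\sigma_0,\dots,\sigma_m)$ and assume that
\begin{equation}\label{eqcorank}
\Lambda_h=\{\lambda\}\mbox{ is a single point,}\qquad K\cap\lambda^\perp\mbox{ is a linear subspace.}
\end{equation}
This always holds in the setting of Corollary \ref{corsmooth}. It also holds for a manifold of any codimension ($K=\{0\}$) if $\Lambda$ is one dimensional and $h$ is transversal. With $u=\lambda\cdot U$ we form, as in \cite[Section 5]{so20}, the matrices
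$$S=\big(H_{\sigma_j}H_{\sigma_i}u(\bar x)\big)_{i,j=0,\dots,m},\qquad G=\tfrac12(S+{}^tS),\qquad\Omega=\tfrac12(S-{}^tS).$$

A piecewise constant control is critical exactly when its mean lies in the convex set $\{a\in A:v(a)\in K\}$. If this set does not meet the open ball, it is empty or consists of one unit vector $\bar a$. In the first case $\F(h)=-\infty$. In the second, the only critical control is the constant $\bar a$, and $2\F(h)=-S(1,\bar a)\cdot(1,\bar a)$. We may therefore assume that
\begin{equation}\label{eqinner}
v(a^\circ)\in K\quad\mbox{for some }a^\circ\mbox{ with }|a^\circ|<1.
\end{equation}
The affine function $\lambda\cdot v$ is nonnegative on $A$ and vanishes at $a^\circ$, so it vanishes identically. By (\ref{eqcorank}), the set
$$E=\{\xi\in\R^{m+1}:DU\,\tilde\sigma(\bar x)\,\xi\in K\}$$
is then a linear subspace, and it contains $(1,a^\circ)$. For a smooth domain, (\ref{eqinner}) means that all the fields are tangent at $\bar x$, and $E=\R^{m+1}$.

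Let $e_0=(1,0,\dots,0)$, $J={\rm diag}(1,-1,\dots,-1)$ and $Y=J\Omega$. We put $\tau_*=\pi/\omega$, where $\omega$ is the largest positive number such that $i\omega$ is an eigenvalue of $Y$, and $\tau_*=+\infty$ if there is no such number. The matrix
$$Q(\tau)=\int_0^1e^{(2s-1)\tau Y}ds=\sum_{j\geq0}\frac{(\tau Y)^{2j}}{(2j+1)!}$$
is invertible for $0<\tau<\tau_*$, and it is singular at $\tau_*$ if $\tau_*$ is finite. For $0<\tau<\tau_*$ we define
$$M(\tau)=\frac1\tau\,J\cosh(\tau Y)\,Q(\tau)^{-1}.$$
This is the meaning of $\Omega\coth(\tau J\Omega)$, also when $\Omega$ is singular.

\begin{thm}\label{thmaffine}
Consider an affine system with controls in the unit ball, and assume (\ref{eqcorank}) and (\ref{eqinner}). Then $M(\tau)$ is symmetric and
\begin{equation}\label{eqformula}
2\F(h)=\inf\big\{\rho\in\R:\ G+\rho\,e_0\otimes e_0-M(\tau)\geq0\mbox{ on }E\mbox{ for some }\tau\in(0,\tau_*)\big\}.
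\end{equation}
Moreover, if
$$\nu=\sup_{0<\tau<\tau_*}\ \min_{\xi\in E,\,|\xi|=1}(G-M(\tau))\xi\cdot\xi,$$
then $-\nu$ lies between $\F(h)$ and $2\F(h)$. In particular, if all the fields are tangent to a smooth domain at $\bar x$, then (\ref{eqsecond}) holds if and only if $\nu<0$, and the target is not STLA at $\bar x$ if $\nu>0$.
\end{thm}

\begin{rem}\label{remcredit}
For $\Omega=0$ we have $M(\tau)=J/\tau$, and (\ref{eqformula}) reduces to the S-lemma, see \cite{pt}. The connectedness argument in Lemma \ref{lemminimax} is of the kind used for Yuan's lemma \cite{yu}. Up to normalisation, the form $M(\tau)$ is the classical action of a charged particle in a constant field, familiar from Schwinger's proper time method \cite{sc}. Its Euclidean analogue appears for step two groups in Gaveau \cite{ga}, and Li \cite{hqli} optimises it over the parameter to compute Carnot--Carath\'eodory distances. For $m=1$, Lemma \ref{lemarea} amounts to Grochowski's description of the attainable set in the sub-Lorentzian Heisenberg group \cite{gr}.
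\end{rem}

The proof needs some algebra. Let $\langle\xi,\eta\rangle=J\xi\cdot\eta$ and $\Lc=\{\xi:\xi_0\geq|(\xi_1,\dots,\xi_m)|\}$. We have $\langle Y\xi,\eta\rangle=-\langle\xi,Y\eta\rangle$. Hence $e^{sY}$ preserves $\langle\cdot,\cdot\rangle$ and, by continuity in $s$, it preserves $\Lc$. Even functions of $Y$ are selfadjoint for $\langle\cdot,\cdot\rangle$, so $M(\tau)$ is symmetric. From the definition, and from $(\tau Q)'=\cosh(\tau Y)$ and $\tau YQ=\sinh(\tau Y)$, we get
\begin{equation}\label{eqM}
M(\tau)=\frac J\tau+O(\tau)\ \mbox{ as }\tau\to0,\qquad M'=-\frac1{\tau^2}JQ^{-2},\qquad M\pm\Omega=\frac1\tau Je^{\pm\tau Y}Q^{-1}.
\end{equation}
For a Lipschitz path $W:[0,1]\to\R^{m+1}$ let $\Ar(W)=-2\int_0^1\Omega W\cdot\dot W\,ds$. For $\xi\neq0$ and $\tau\in(0,\tau_*)$ we put
$$\mu_\xi(\tau)=M(\tau)\xi\cdot\xi,\qquad\eta=Q(\tau)^{-1}\xi,\qquad W^{\xi,\tau}(s)=\int_0^se^{(2r-1)\tau Y}\eta\,dr.$$
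The path $W=W^{\xi,\tau}$ joins $0$ to $\xi$, and it satisfies $\langle\dot W,\dot W\rangle\equiv\langle\eta,\eta\rangle$ and $\dot W-2\tau YW=e^{-\tau Y}\eta$. We pair the last identity with $\dot W/\tau$ in $\langle\cdot,\cdot\rangle$ and integrate. Together with (\ref{eqM}), this gives
\begin{equation}\label{eqmu}
\Ar(W^{\xi,\tau})=\mu_\xi(\tau)-\frac{\langle\eta,\eta\rangle}\tau,\qquad\mu_\xi'(\tau)=-\frac{\langle\eta,\eta\rangle}{\tau^2}.
\end{equation}
If $\mu_\xi'(\tau)\leq0$, then $\eta\in\Lc\cup(-\Lc)$. Since $e^{sY}$ preserves both cones,
\begin{equation}\label{eqcausal}
\mu_\xi'(\tau)\leq0\quad\Longrightarrow\quad\eta,\ \dot W^{\xi,\tau}(s),\ \xi\ \mbox{ all lie in }\Lc\setminus\{0\},\mbox{ or all lie in }-\Lc\setminus\{0\}.
\end{equation}
In that case $|\xi_0|=\int_0^1|\dot W_0|\,ds\geq\langle\eta,\eta\rangle^{1/2}$. Therefore, for all $\xi\neq0$ and all $\tau$,
\begin{equation}\label{eqmono}
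\langle\eta,\eta\rangle\leq\xi_0^2,\qquad\mbox{and}\qquad\tau\mapsto\mu_\xi(\tau)-\xi_0^2/\tau\ \mbox{ is nondecreasing.}
\end{equation}

For $\xi\in\Lc\setminus\{0\}$ we define
$$\Phi(\xi)=\max\{\Ar(W):\ W(0)=0,\ W(1)=\xi,\ \dot W\in\Lc\mbox{ and }\dot W_0=\xi_0\mbox{ a.e.}\}.$$
For bounded $\xi$, every sequence of such paths has a subsequence converging uniformly, with weakly convergent derivatives. The constraints and $\Ar$ pass to the limit. Thus the maximum exists and $\Phi$ is upper semicontinuous. Moreover $\Phi$ is positively homogeneous of degree two, and the straight segment shows that $\Phi\geq0$.

\begin{lem}\label{lemarea}
For $\xi\in\Lc\setminus\{0\}$ we have $\Phi(\xi)=\inf_{(0,\tau_*)}\mu_\xi$, and every critical point of $\mu_\xi$ is a global minimum point.
\end{lem}
\begin{proof}
1. Fix $\tau_1\in(0,\tau_*)$. We show that $\Ar(W)\leq M(\tau_1)W(1)\cdot W(1)$ for every path in the definition of $\Phi$. Approximating $\dot W$ in $L^1$, we may suppose that it is continuous with values in $\inte\Lc$. Then $\langle W(s),W(s)\rangle\geq cs^2$ for some $c>0$. On $[0,1]\times(0,\tau_1]$ consider
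$$\psi(s,\tau)=M(\tau)W(s)\cdot W(s)+2\int_0^s\Omega W\cdot\dot W\,dr.$$
By (\ref{eqM}), $\psi\geq(c/\tau-C)s^2$. Hence, if $\psi(1,\tau_1)<0$, then $\psi$ attains a negative minimum at a point with $s>0$ and $\tau>0$. At this point $\partial_s\psi\leq0$ and $\partial_\tau\psi\leq0$. The second inequality and (\ref{eqcausal}) give $\eta=Q(\tau)^{-1}W(s)\in\Lc\setminus\{0\}$. But then, since $\dot W(s)\in\inte\Lc$,
$$\partial_s\psi=2(M(\tau)+\Omega)W(s)\cdot\dot W(s)=\frac2\tau\langle e^{\tau Y}\eta,\dot W(s)\rangle>0.$$
This contradiction proves that $\Phi(\xi)\leq\inf\mu_\xi$.

2. If $\mu_\xi'(\tau)\leq0$, then by (\ref{eqcausal}) the path $W^{\xi,\tau}$ becomes admissible for $\Phi(\xi)$ after a smooth change of parameter, which does not affect $\Ar$. By (\ref{eqmu}),
\begin{equation}\label{eqlower}
\Phi(\xi)\geq\mu_\xi(\tau)-\langle\eta,\eta\rangle/\tau.
\end{equation}
At a critical point $\langle\eta,\eta\rangle=0$, so there $\mu_\xi(\tau)=\Phi(\xi)=\inf\mu_\xi$. If $\xi\in\partial\Lc$, then $\mu_\xi(0+)=0\leq\Phi(\xi)$, and the lemma holds in this case too.

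3. We are left with $\xi\in\inte\Lc$ such that $\mu_\xi$ has no critical point. As $\mu_\xi(0+)=+\infty$, we have $\mu_\xi'<0$ everywhere. If $\tau_*=+\infty$, we conclude by letting $\tau\to+\infty$ in (\ref{eqlower}) and using (\ref{eqmono}).

Let $\tau_*$ be finite. Since $\dot W^{\xi,\tau}\in\Lc$, we have $\int_0^1|\dot W^{\xi,\tau}|\,ds\leq\sqrt2\,\xi_0$. So $\eta$ stays bounded as $\tau\to\tau_*$, and $\xi$ lies in the range of the singular matrix $Q(\tau_*)$. Choose $\xi^j\to\xi$ in $\inte\Lc$ outside this range. By what we have just seen, each $\mu_{\xi^j}$ has a critical point $\tau_j$. Fix $\bar\tau\in(0,\tau_*)$ and let $\tau_j'=\min\{\tau_j,\bar\tau\}$. Step 2 and (\ref{eqmono}) give
$$\Phi(\xi^j)=\mu_{\xi^j}(\tau_j)\geq\mu_{\xi^j}(\tau_j')-(\xi^j_0)^2\,(1/\bar\tau-1/\tau_*).$$
The left hand side is bounded and $\langle\xi,\xi\rangle>0$, so by (\ref{eqM}) the $\tau_j'$ stay away from $0$. Passing to a subsequence along which they converge, and using the upper semicontinuity of $\Phi$, we get $\Phi(\xi)\geq\inf\mu_\xi-\xi_0^2(1/\bar\tau-1/\tau_*)$. Finally we let $\bar\tau\to\tau_*$.
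\end{proof}

In Lemma \ref{lemarea} the best $\tau$ depends on $\xi$. To obtain a matrix inequality we need a single $\tau$ for all $\xi$.

\begin{lem}\label{lemminimax}
Let $R$ be a symmetric matrix such that $R\xi\cdot\xi>\Phi(\xi)$ for all nonzero $\xi\in E\cap\Lc$. For every $\delta>0$ there is $\tau\in(0,\tau_*)$ such that $R+\delta\,e_0\otimes e_0-M(\tau)\geq0$ on $E$.
\end{lem}
\begin{proof}
For $\xi\in E\setminus\{0\}$ let $I(\xi)=\{\tau\in(0,\tau_*):\mu_\xi(\tau)<R\xi\cdot\xi\}$. This open set depends only on the line through $\xi$, and it is a nonempty interval. For $\xi\in\pm\Lc$ this follows from Lemma \ref{lemarea}, since a gap in $I(\xi)$ would produce a critical point which is not a global minimum point. For the other $\xi$ we have $\mu_\xi(0+)=-\infty$, and $\mu_\xi'>0$ by (\ref{eqcausal}).

We claim that any two of these intervals meet. Otherwise there are linearly independent $\xi,\zeta\in E$ and $\tau_0\in(0,\tau_*)$ with $I(\xi)\subset(0,\tau_0)$ and $I(\zeta)\subset(\tau_0,\tau_*)$. The quadratic form of $R_0=R-M(\tau_0)$ is nonpositive at $\xi$ and at $\zeta$. Replacing $\zeta$ by $-\zeta$ if necessary, we have $R_0\xi\cdot\zeta\leq0$. The form is then nonpositive on the segment from $\xi$ to $\zeta$, so $\tau_0\notin I(w)$ for every $w$ on this segment. Hence each such $I(w)$ meets exactly one of $(0,\tau_0)$ and $(\tau_0,\tau_*)$. Both alternatives are open conditions on $w$, and both occur. This contradicts the connectedness of the segment.

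Let $\bar\tau$ be the supremum of the left end points of the intervals $I(\xi)$. By the claim, $\bar\tau$ belongs to the closure in $[0,\tau_*]$ of each of them. Also $\bar\tau>0$, because $E$ contains $\xi=(1,a^\circ)\in\inte\Lc$, for which $\mu_\xi(0+)=+\infty$. If $\bar\tau<\tau_*$, then $R-M(\bar\tau)\geq0$ on $E$. If $\bar\tau=\tau_*$, then every $I(\xi)$ has $\tau_*$ as its right end point, and (\ref{eqmono}) gives
$$\mu_\xi(\tau)\leq R\xi\cdot\xi+\xi_0^2\,(1/\tau-1/\tau_*)\quad\mbox{for all }\xi\in E,\ \tau\in(0,\tau_*).$$
It is then enough to take $\tau$ with $1/\tau-1/\tau_*\leq\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmaffine}]
For a control $a$ let $W(s)=\int_0^s(1,a_r)\,dr$ and $\xi=W(1)$. Then $V(a)\in K$ if and only if $\xi\in E$, and
$$2\lambda\cdot Z(a)=2\int_0^1SW\cdot\dot W\,ds=G\xi\cdot\xi-\Ar(W).$$
By Lemma \ref{lemclos}, the supremum in (\ref{eqF}) does not change if we allow all measurable controls with $V(a)\in K$. Thus
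\begin{equation}\label{eqprimal}
2\F(h)=\sup\{\Phi(\xi)-G\xi\cdot\xi:\ \xi\in E\cap\Lc,\ \xi_0=1\}.
\end{equation}
If $\rho$ belongs to the set in (\ref{eqformula}), then $2\F(h)\leq\rho$ by Lemma \ref{lemarea}. Conversely, if $\rho>2\F(h)$, then Lemma \ref{lemminimax} applies to $R=G+\rho\,e_0\otimes e_0$, and $\rho+\delta$ belongs to that set for every $\delta>0$. This proves (\ref{eqformula}).

The same argument with $R=G+\rho I$, together with $e_0\otimes e_0\leq I$, shows that $-\nu$ is the supremum of $(\Phi(\xi)-G\xi\cdot\xi)/|\xi|^2$ over the vectors $\xi$ in (\ref{eqprimal}). These satisfy $1\leq|\xi|^2\leq2$, so $-\nu$ lies between $\F(h)$ and $2\F(h)$. The last assertion follows from Corollary \ref{corsmooth}.
\end{proof}

\section{The number of switches}

For a given problem satisfying its assumptions, Theorem \ref{thmmain} achieves (\ref{eqsecond}) with boundedly many switches. For smooth domains we now determine in which dimensions the bound can be independent of the problem.

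\begin{thm}\label{thmswitch}
\begin{enumerate}[(i)]
\item Let $n=2$ and let $\mathcal T$ be a smooth domain at $\bar x$. If (\ref{eqsecond}) holds, then it is achieved, possibly with a larger $C$, by controls with at most one switch.
\item Let $n\geq3$. There is a polynomial affine system with controls in a disc with the following property. For each $N\geq1$ there is a smooth domain satisfying (\ref{eqsecond}) at $\bar x=0$, and there are points arbitrarily close to $0$ from which no piecewise constant control with fewer than $N$ switches ever reaches it.
\item For the same system there is a smooth domain with $T(x)\leq C|x|^{1/3}$ near $0$ which, for every $N$, fails to be STLA at $0$ if only piecewise constant controls with fewer than $N$ switches are allowed.
\end{enumerate}
\end{thm}
\begin{proof}
(i) If the Petrov condition holds, a constant control is enough. Otherwise $\F[u](\bar x)>0$ by Corollary \ref{corsmooth}. It suffices to find a critical control with at most one switch and $Z<0$. Indeed, by Lemma \ref{lemexp}, such a control used for the time $C|x-\bar x|^{1/2}$ leads to the target if $C$ is large.

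Suppose that there is no such control. Let $e$ be a unit tangent vector to $\partial\mathcal T$ at $\bar x$. For $a\in A_0$ write $f(\bar x,a)=p(a)e$ and $q(a)=P(a)e$, so that $Z=\int_0^1\int_0^sp(a_r)q(a_s)\,dr\,ds$ for critical controls. By assumption,
$$p(a)q(a)\,t_1^2+2p(a)q(b)\,t_1t_2+p(b)q(b)\,t_2^2\geq0\qquad\mbox{for }a,b\in A_0,\ t_1,t_2\geq0.$$
Hence $pq\geq0$ on $A_0$. Moreover, with $d=(p(a)q(a)p(b)q(b))^{1/2}$, the numbers $p(a)q(b)$ and $p(b)q(a)$ are at least $-d$, and their product is $d^2$. If one of them is negative, then $d>0$ and both equal $-d$. We have shown that
\begin{equation}\label{eqprop}
p(a)q(b)<0\quad\Longrightarrow\quad p(a),p(b)\neq0\ \mbox{ and }\ q(a)/p(a)=q(b)/p(b)>0.
\end{equation}
Since some critical control has $Z<0$, there are $a,b\in A_0$ with $p(a)q(b)<0$. Let $c>0$ be their common ratio in (\ref{eqprop}). Then $p(a)p(b)<0$ and $q(a)q(b)<0$. So if $a'\in A_0$ and $(p(a'),q(a'))\neq0$, one of the numbers
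$$p(a)q(a'),\quad p(b)q(a'),\quad p(a')q(a),\quad p(a')q(b)$$
is negative, and (\ref{eqprop}) gives $q(a')=cp(a')$. Thus $q=cp$ on $A_0$, and $Z=\frac c2\big(\int_0^1p(a_s)\,ds\big)^2\geq0$ for all critical controls. This is a contradiction.

(ii) and (iii). By adding idle variables we may suppose $n=3$. With coordinates $(x,y,z)$ and controls $a_1^2+a_2^2\leq1$, consider
\begin{equation}\label{eqcounter}
\dot x=1+a_1,\quad\dot y=1-a_1,\quad\dot z=-2xa_2,\qquad u=z+xy+\frac{x^2}3-\varphi(x),
\end{equation}
and $\mathcal T=\{u\leq0\}$. We take $\varphi(x)=x^2/(12N^2)$ for (ii) and $\varphi(x)=x^3$ for (iii). All the fields are tangent to $\partial\mathcal T$ at the origin.

Given $X\in(0,1]$, start at the origin and choose
$$a_1=\frac{1-p^2}{1+p^2},\qquad a_2=\frac{2p}{1+p^2},\qquad p=\frac xX,$$
until $x=X$. As $\dot x\geq1$, this takes a time at most $X$. Along the way $dy=p^2dx$ and $dz=-2xp\,dx$. So we end at $(X,X/3,-2X^2/3)$, where $u=-\varphi(X)$. If we apply the same open loop control from a point of norm $\delta\leq1$, the final value of $u$ changes by at most $C\delta$. Choosing $X$ with $\varphi(X)=C\delta$, we obtain the estimates on $T$ stated in (ii) and (iii).

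Now start at $(0,0,\eps)$, with $\eps>0$, and use a control with at most $N$ constant pieces on $[0,t]$. Let $X=x_t\in[0,2t]$. If $X=0$, then $u=\eps$ at time $t$. Suppose $X>0$. On a piece where $a_1=-1$, the coordinates $x$ and $z$ are constant and $y$ increases. On the other pieces we use $x$ as the variable and put $p=a_2/(1+a_1)$. Then $dz=-2xp\,dx$, and $dy\geq p^2dx$ because $1-a_1^2\geq a_2^2$. The function $p$ is constant on at most $N$ intervals, whose lengths $l_i$ add up to $X$. Therefore
$$z_t+Xy_t+\frac{X^2}3\geq\eps+X\int_0^X\Big(p-\frac xX\Big)^2dx\geq\eps+\frac1{12X}\sum_il_i^3\geq\eps+\frac{X^2}{12N^2}.$$
In case (ii) this gives $u\geq\eps$ at all times. In case (iii), $u\leq0$ forces $X>1/(12N^2)$, hence $t>1/(24N^2)$, however small $\eps$ is.
\end{proof}

\begin{rem}
Part (ii) with $N=2$ disproves the conjecture in \cite{so20}. It also shows that the equivalence between (\ref{eqsor}) and second order decrease along finitely many fields, stated in \cite[Remark 2.8]{so23}, does not hold for all systems.

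The borderline case $\F[u](\bar x)=0$ does not decide STLA. In (\ref{eqcounter}) the choices $\varphi=x^3$ and $\varphi=0$ have the same second order data. The first target is STLA. The second is not, since the bound $u\geq\eps$ extends to measurable controls by density. By Corollary \ref{corsmooth}, both have $\F[u](0)=0$.
\end{rem}

\section{Examples}

\begin{exa}(Heisenberg system with a drift.)
In $\R^4$, with $a_1^2+a_2^2\leq1$, $\alpha,\beta\in\R$ and $\bar x=0$, consider
$$\dot w=1,\quad\dot x=a_1,\quad\dot y=a_2,\quad\dot z=xa_2-ya_1,\qquad u=z+\frac\alpha2w^2+\frac\beta2(x^2+y^2).$$
Here $G={\rm diag}(\alpha,\beta,\beta)$, $\tau_*=\pi$ and $M(\tau)={\rm diag}(1/\tau,-\cot\tau,-\cot\tau)$. The matrix inequality in (\ref{eqformula}) reads $\alpha+\rho\geq1/\tau$ and $\tau\leq\pi/2+\arctan\beta$. Hence
$$2\F[u](0)=\frac1{\pi/2+\arctan\beta}-\alpha.$$
For $\beta=0$, the estimate (\ref{eqsecond}) holds exactly when $\alpha<2/\pi$, and the target is not STLA when $\alpha>2/\pi$. By comparison, (\ref{eqsor}) then holds exactly when $\alpha<1/2$, and the characterisation in \cite[Section 5]{so20} requires $\alpha\leq0$.
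\end{exa}

\begin{exa}(A corner.)
In $\R^3$, with $a_1\in[-1,1]$, $a_2\in[0,1]$ and $\bar x=0$, consider
$$\dot x=a_1,\quad\dot y=a_2,\quad\dot z=-a_2,\qquad U=(y-2x^2,\ z+x^2),\quad K=(-\infty,0]^2.$$
Then $\Lambda=\{\lambda_1\geq\lambda_2\geq0\}$, and for $h=(0,1,0)$ we get $\Lambda_h=\{1\}\times[0,1]$. Critical controls have $a_2\equiv0$ and $Z=\bar a^2(-2,1)$, where $\bar a$ is the mean of $a_1$. None of them decreases the second component of $U$. Nevertheless $\F(h)=\min_{s\in[0,1]}(2-s)=1$. So (\ref{eqsecond}) holds, and $T(0,\eps,0)\sim\sqrt\eps$. In this example the short final correction of Lemma \ref{lemfix} is essential.
\end{exa}

\begin{thebibliography}{99}

\bibitem{bf}
Bardi, M.; Falcone, M., {\it An approximation scheme for the minimum time function}, SIAM J. Control Optim. 28 (1990), 950--965.

\bibitem{bfs}
Bardi, M.; Feleqi, E.; Soravia, P., {\it Regularity of the minimum time and of viscosity solutions of degenerate eikonal equations via generalized Lie brackets}, arXiv:1907.02399.

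\bibitem{bs}
Bonnans, J. F.; Shapiro, A., Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

\bibitem{ga}
Gaveau, B., {\it Principe de moindre action, propagation de la chaleur et estim\'ees sous elliptiques sur certains groupes nilpotents}, Acta Math. 139 (1977), 95--153.

\bibitem{gr}
Grochowski, M., {\it Reachable sets for the Heisenberg sub-Lorentzian structure on $\R^3$. An estimate for the distance function}, J. Dyn. Control Syst. 12 (2006), 145--160.

\bibitem{ka}
Kawski, M., {\it Control variations with an increasing number of switchings}, Bull. Amer. Math. Soc. 18 (1988), 149--152.

\bibitem{kq}
Krastanov, M.; Quincampoix, M., {\it Local small time controllability and attainability of a set for nonlinear control system}, ESAIM Control Optim. Calc. Var. 6 (2001), 499--516.

\bibitem{hqli}
Li, H.-Q., {\it The Carnot--Carath\'eodory distance on 2-step groups}, arXiv preprint, 2021.

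\bibitem{li}
Liverovskii, A. A., {\it H\"older's conditions for Bellman's functions}, Differ. Uravn. 13 (1977), 2180--2187.

\bibitem{mr}
Marigonda, A.; Rigo, S., {\it Controllability of some nonlinear systems with drift via generalized curvature properties}, SIAM J. Control Optim. 53 (2015), 434--474.

\bibitem{pe}
Petrov, N. N., {\it Controllability of autonomous systems}, Differ. Uravn. 4 (1968), 606--617.

\bibitem{pt}
P\'olik, I.; Terlaky, T., {\it A survey of the S-lemma}, SIAM Rev. 49 (2007), 371--418.

\bibitem{sc}
Schwinger, J., {\it On gauge invariance and vacuum polarization}, Phys. Rev. 82 (1951), 664--679.

\bibitem{so20}
Soravia, P., {\it A degenerate elliptic equation for second order controllability of nonlinear systems}, Minimax Theory Appl. 5 (2020), 413--437; arXiv:1911.11628.

\bibitem{so23}
Soravia, P., {\it A Hamiltonian approach to small time local attainability of manifolds for nonlinear control systems}, Appl. Math. Optim. 88 (2023), Paper No. 1; arXiv:2208.13476.

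\bibitem{yu}
Yuan, Y., {\it On a subproblem of trust region algorithms for constrained optimization}, Math. Programming 47 (1990), 53--63.

\end{thebibliography}
\end{document}
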